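# On the Number of Features Selected by the Support Feature Machine

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Support Feature Machine (SFM) and the L1-SVM minimise the same norm, but in experiments the SFM returns fewer features. We ask whether this advantage has to be paid back on other labellings of the same points, and show that it does not. For $n$ generic points and every $k$, the SFM separates at least Cover's number $C(n,k)$ of labellings with at most $k$ features, while the L1-SVM separates at most that many. The bound is sharp. The SFM also obeys a reversed leave-one-out bound: on every labelling it selects at most one feature more than it makes leave-one-out errors. Finally, among $d$ Gaussian noise features it selects asymptotically $2n\ln\ln(d/n)/\ln(d/n)$, whereas the L1-SVM selects a number proportional to $n$.

**Keywords:** Support feature machine, L1-SVM, feature selection, function counting, leave-one-out error.

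## 1 Introduction

Classifiers for high-dimensional data are easier to interpret if they use few features. Since the sparsest separating hyperplane is hard to find, one usually minimises the one-norm of the weight vector instead. This requires a normalisation. The L1-SVM, which is the first iteration of the method of Weston et al. [11], fixes the smallest margin. The Support Feature Machine [4,5] fixes the mean margin.

Klement and Martinetz [5] observed that the SFM returns fewer features, already in its first iteration. They explained this by an approximate calculation for a Gaussian model and considered a rigorous comparison out of reach. Their work leaves a basic question open. A given set of points has many labellings, and one would expect a method that gains on some of them to lose on others. *Which method selects fewer features when all labellings are counted?*

We show that the direction of the comparison does not depend on the points. Call a method *blind* if it adds features in a fixed order until the classes become separable. In distribution over the labellings, the SFM is never worse than blind selection, and the L1-SVM is never better (Theorem 2). The same mechanism gives a bound for each single labelling (Theorem 1). For Gaussian noise we determine the number of selected features including the constant, and find that the advantage of the SFM is unbounded (Theorem 3).

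Our contribution is the statements about the SFM. Their counterparts for the L1-SVM rest on known arguments, namely the leave-one-out bound for support vectors [10] and the algebraic proof of Sauer's bound for teaching sets by Samei et al. [7]. Both use that inactive points can be deleted without changing the solution. This fails for the SFM, where every point enters the mean, and we show that the inequalities are in fact reversed.

The linear programme of the SFM was also studied by Plan and Vershynin [6] for one-bit compressed sensing. For Gaussian data they bound the ratio of the one-norm and the two-norm of its solution, but not the number of non-zero weights. For the L1-SVM, the test error is analysed in [8] and the proliferation of support vectors in [1]. Xu et al. [12] use the non-rigorous replica method to estimate how far optimal feature selection exceeds Cover's capacity [2].

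The paper is organised as follows. Section 2 defines the methods and Section 3 gives a small example. In Section 4 we prove the three theorems.

## 2 Feature Selection by One-Norm Minimisation

Let $X=(x_1,\dots,x_n)\in\mathbb R^{d\times n}$ with $n\ge2$, and let $y\in\{-1,+1\}^n$ be a labelling. We write $z_i=y_ix_i$, $Z=(z_1,\dots,z_n)$ and $\bar z=\frac1n\sum_i z_i$, and call $z_i^Tw$ the margin of point $i$. As in [5], there is no bias. A labelling is *separable* if some $w$ makes all margins positive. The L1-SVM is the problem

$$\text{minimise }\|w\|_1\quad\text{subject to}\quad Z^Tw\ge\mathbf 1,\tag{1}$$

and the SFM is the problem

$$\text{minimise }\|w\|_1\quad\text{subject to}\quad Z^Tw\ge\mathbf 0\ \text{ and }\ \bar z^Tw=1.\tag{2}$$

If (2) is feasible, its solutions are, up to a positive factor, the maximisers in

$$\varphi(y)=\max\Big\{\sum_i z_i^Tw\ :\ \|w\|_1\le1,\ Z^Tw\ge\mathbf 0\Big\}.\tag{3}$$

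We denote the numbers of non-zero weights in the solutions of (1) and (2) by $k_{\rm SVM}(y)$ and $k_{\rm SFM}(y)$. The later iterations of the SFM rescale the features by their weights and never restore a discarded feature. So all upper bounds on $k_{\rm SFM}$ also hold for its final output.

Let $k_{\rm blind}(y)$ be the least $k$ such that the first $k$ features separate $y$. By Cover's theorem [2], $n\ge k$ points in $\mathbb R^k$, any $k$ of which are linearly independent, have exactly

$$C(n,k)=2\sum_{j=0}^{k-1}\binom{n-1}{j}$$

separable labellings. For generic data, this is the number of labellings with $k_{\rm blind}\le k$.

## 3 An Example

Take $x_1=(2,-1)^T$ and $x_2=(4,20)^T$. Up to sign there are two labellings.

| $y$ | L1-SVM | SFM, scaled as in (3) |
|---|---|---|
| $(+1,+1)$ | $(1/2,\ 0)$ | $(1/3,\ 2/3)$ |
| $(+1,-1)$ | $(19/44,\ -6/44)$ | $(0,\ -1)$ |

On the first labelling the SFM selects more features than the L1-SVM, so it is not superior on every labelling. Here the loss is made up on the second labelling. We will see that such losses are always made up.

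## 4 Sparsity of the Support Feature Machine

First, we describe the active constraints and the effect of changing them. Then, we derive the leave-one-out bound and the counting bound. Finally, we turn to Gaussian data.

### 4.1 Preliminaries

We call $X$ *generic* if the following holds for every labelling.

1. All square submatrices of $Z$, extended by a row of ones, are non-singular.
2. Problems (1) and (2) have at most one solution, also when restricted to the first $k$ features, for any $k$.

Almost every $X$ is generic. The first condition only excludes the zeros of finitely many non-zero polynomials. For the second, rescaling the features amounts to minimising $\sum_jc_j|w_j|$, with $c_j>0$, over a fixed polyhedron. Cut this polyhedron by the orthants. The pieces have finitely many vertices, and the optimal set is the convex hull of the optimal ones. Two distinct vertices with the same absolute values cannot both be optimal, since their midpoint is better. Any other tie confines $c$ to a hyperplane. The claim follows by Fubini's theorem.

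From now on $X$ is generic. By the first condition, a vector with $k\ge1$ non-zero entries has at most $k-1$ zero margins, and the corresponding points are linearly independent on its support. A small perturbation therefore makes these margins positive. Hence separability, feasibility of (1), feasibility of (2) and $\varphi(y)>0$ are all equivalent.

For separable $y$, let $A(y)$ be the set of points with margin one under the L1-SVM, and $B(y)$ the set of points with margin zero under the SFM. The first lemma is the usual count of active constraints, cf. [5, Lemma 1].

**Lemma 1.** *We have $|A(y)|=k_{\rm SVM}(y)$ and $|B(y)|=k_{\rm SFM}(y)-1$. The solution of (1) remains the unique solution if any constraints outside $A(y)$ are deleted.*

*Proof.* Let $w$ solve (1) or (2) and have $k$ non-zero entries. By the first condition of genericity, at most $k$ constraints are active, counting the equality in (2). If fewer were active, some $\Delta\ne0$ on the support of $w$ would preserve all of them. Then $w+t\Delta$ would be feasible for small $|t|$, with a one-norm that is affine in $t$. This contradicts uniqueness.

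For the last claim, let $w'\ne w$ satisfy the constraints in $A(y)$ with $\|w'\|_1\le\|w\|_1$. The points of the segment from $w$ to $w'$ close to $w$ would then be further solutions of (1). □

The next lemma is what distinguishes the SFM. We write $y^I$ for the labelling obtained by flipping the labels in $I$.

**Lemma 2.** *Let $y$ be separable.*

*(a) Deleting a point $i\in B(y)$ from the dataset strictly increases the value of (3).*

*(b) If $\emptyset\ne I\subseteq B(y)$, then $\varphi(y^I)>\varphi(y)$. In particular, $y^I$ is separable.*

*Proof.* Let $w$ be the maximiser in (3), write $B=B(y)$ and fix $i\in B$. The points in $B$ are linearly independent on the support of $w$. So there is a $\Delta$ on this support with

$$z_i^T\Delta=1,\qquad z_l^T\Delta=0\quad\text{for }l\in B\setminus\{i\}.$$

Adding a multiple of $w$ preserves these equations, so we may assume $\operatorname{sign}(w)^T\Delta=0$. For small $|t|$, the vector $w_t=w+t\Delta$ has one-norm one. Its margin is $t$ at $i$, zero on the rest of $B$, and positive outside $B$.

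Put $c=\sum_{l\notin B}z_l^T\Delta$. For $t>0$ the vector $w_t$ is feasible in (3) and has the value $\varphi(y)+t(1+c)$. Thus $c\le-1$. For $t<0$ we obtain

$$\sum_{l\ne i}z_l^Tw_t=\varphi(y)+tc\ge\varphi(y)+|t|.$$

This $w_t$ is feasible once $i$ is deleted, which proves (a). It is also feasible for every $y^I$ with $i\in I\subseteq B$, where point $i$ contributes another $|t|$. This proves (b). □

### 4.2 Leave-One-Out Bound

A point is a *leave-one-out error* if it has negative margin under every solution trained on the other $n-1$ points. Let $\ell_{\rm SFM}(y)$ and $\ell_{\rm SVM}(y)$ count these errors.

**Theorem 1.** *For generic $X$ and every separable $y$,*

$$k_{\rm SFM}(y)\le\ell_{\rm SFM}(y)+1,\qquad\text{whereas}\qquad k_{\rm SVM}(y)\ge\ell_{\rm SVM}(y).$$

*Proof.* Let $i\in B(y)$, and let $w'$ be a maximiser of (3) without point $i$. If $z_i^Tw'\ge0$, then $w'$ is feasible for the full problem, and Lemma 2(a) gives the contradiction

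$$\varphi(y)\ge\sum_lz_l^Tw'\ge\sum_{l\ne i}z_l^Tw'>\varphi(y).$$

So all $k_{\rm SFM}(y)-1$ points of $B(y)$ are errors. The second inequality is the classical one [10]: by Lemma 1, only points of $A(y)$ can be errors. □

Taking expectations gives a comparison for arbitrary label distributions.

**Corollary 1.** *Let the pairs $(x_i,y_i)$ be independent and identically distributed, let $x_i$ have a density, and let the sample be separable almost surely. Let $p_{\rm SFM}$ and $p_{\rm SVM}$ be the expected test errors after training on $n-1$ points. Then*

$$E\,k_{\rm SFM}\le1+n\,p_{\rm SFM}\qquad\text{and}\qquad E\,k_{\rm SVM}\ge n\,p_{\rm SVM}.$$

Separability is automatic if $d\ge n$. For the L1-SVM, sparsity implies good generalisation. For the SFM, good generalisation implies sparsity. In particular, if the SFM predicts at least as well as the L1-SVM, then $E\,k_{\rm SFM}\le E\,k_{\rm SVM}+1$.

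### 4.3 Counting Bound

Let $N_{\rm SFM}(k)$ and $N_{\rm SVM}(k)$ be the numbers of separable labellings on which the respective method selects at most $k$ features.

**Theorem 2.** *For generic $X$ and $1\le k\le\min(n,d)$,*

$$N_{\rm SFM}(k)\ \ge\ C(n,k)\ \ge\ N_{\rm SVM}(k).$$

*Proof.* Let $\mathcal F$ be the space of functions on $\{-1,+1\}^n$ spanned by the monomials $\prod_{i\in J}y_i$ with $|J|\in\{k-1,k-3,\dots\}$. By Pascal's rule, $\dim\mathcal F=C(n,k)/2$. Every $f\in\mathcal F$ satisfies $f(-y)=(-1)^{k-1}f(y)$, and both methods select the same features for $y$ and $-y$. We show that the values of $f$ can be chosen freely on the sparse labellings of the L1-SVM, and that its values on the sparse labellings of the SFM determine it.

*Step 1: the L1-SVM.* This step adapts the argument of [7]. Take one representative of each pair $\pm y$ with $k_{\rm SVM}(y)\le k$. Enlarge $A(y)$ to a set $A'$ of exactly $k$ points and define

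$$f_y(y')=\prod_{i\in A'}(y_iy_i'+1)-\prod_{i\in A'}(y_iy_i'-1).$$

Then $f_y\in\mathcal F$, and $f_y(y')\ne0$ exactly if $y'$ or $-y'$ agrees with $y$ on $A'$. If this happens for another representative $y'$, Lemma 1 shows that the optimal value of (1) is strictly larger for $y'$ than for $y$. When the representatives are sorted by this value, the matrix $(f_y(y'))$ is triangular with non-zero diagonal. So evaluation on the representatives maps $\mathcal F$ onto $\mathbb R^{N_{\rm SVM}(k)/2}$, which gives $N_{\rm SVM}(k)\le C(n,k)$.

*Step 2: the separable labellings determine $f$.* Apply Step 1 to the first $k$ features alone. All of their $C(n,k)$ separable labellings are counted. The evaluation map is then a surjection between spaces of equal dimension, hence injective. So a function in $\mathcal F$ that vanishes on all separable labellings of $X$ is zero.

*Step 3: the SFM.* Let $f\in\mathcal F$ vanish on all separable $y$ with $k_{\rm SFM}(y)\le k$, and suppose $f\ne0$. By Step 2 there is a separable $y$ with $f(y)\ne0$. Choose one for which $\varphi(y)$ is largest. Then $k_{\rm SFM}(y)\ge k+1$, so $B(y)$ contains a set $B'$ of $k$ points. Each monomial of $f$ omits some variable in $B'$, and therefore

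$$\sum_{I\subseteq B'}(-1)^{|I|}f(y^I)=0.$$

By Lemma 2(b), every $y^I$ with $I\ne\emptyset$ is separable and has a larger value of $\varphi$. So $f(y^I)=0$ for these $I$, and the sum gives $f(y)=0$, a contradiction. Hence evaluation maps $\mathcal F$ injectively into $\mathbb R^{N_{\rm SFM}(k)/2}$, and $N_{\rm SFM}(k)\ge C(n,k)$. □

**Corollary 2.** *Let $y$ be uniformly distributed on the separable labellings of a generic $X$. Then $k_{\rm SFM}\le k_{\rm blind}\le k_{\rm SVM}$ in the stochastic order. If $d\ge n$, then $k_{\rm blind}-1$ is binomial with parameters $n-1$ and $1/2$, and*

$$E\,k_{\rm SFM}\le\frac{n+1}2\le E\,k_{\rm SVM}.$$

The bounds cannot be improved for any $n$, $d$ and $k$.

**Proposition 1.** *For almost every $X$ and all sufficiently small $t>0$, multiplying feature $j$ by $t^j$ for every $j$ gives a generic dataset with $k_{\rm SFM}=k_{\rm blind}=k_{\rm SVM}$ on all separable labellings.*

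*Proof.* The scaled problems minimise $\sum_jt^{-j}|w_j|$ over the original feasible sets. Comparing the finitely many vertices from Section 4.1 shows that, for small $t$, the solution is the unique lexicographic minimiser of $(|w_d|,\dots,|w_1|)$. So the scaled dataset is generic, and both solutions use only the first $k=k_{\rm blind}(y)$ features. Thus $k_{\rm SVM}\le k_{\rm blind}$ on every labelling, and Theorem 2 forces equality.

For the SFM we may assume $k\ge2$. On the polytope of feasible vectors in $\mathbb R^k$, the coordinate $w_k$ never vanishes. So the solution minimises a linear function $\pm w_k$ there. An optimal edge would have a direction with last coordinate zero that is orthogonal to $\bar z$ and to $k-2$ of the $z_i$. For almost every $X$ no such direction exists. Hence the solution is a vertex and has $k-1$ zero margins. By Lemma 1 it uses $k$ features. □

### 4.4 Size of the Advantage on Gaussian Data

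We now consider the scenario of [5] without relevant features, and let the dimension grow.

**Theorem 3.** *Let $X$ have independent standard normal entries and let $y$ be independent of $X$. Suppose that $L=\ln(d/n)\to\infty$ and $L\le\sqrt n$. Then, in probability,*

$$k_{\rm SFM}=(2+o(1))\,\frac{n\ln L}{L}.$$

We use Gordon's Gaussian min-max theorem [3,9], which was applied to the L1-SVM in a similar regime in [8].

**Lemma 3 (Gordon).** *Let $P,Q$ be compact. Let the vectors $a_p$, $b_q$ and the numbers $\psi(p,q)$ depend continuously on $p\in P$ and $q\in Q$. For a matrix $G$ and vectors $g_1,g_2$ with independent standard normal entries, put*

$$\Phi=\min_p\max_q\big(a_p^TGb_q+\psi(p,q)\big),$$

$$\Phi'=\min_p\max_q\big(\|b_q\|_2\,g_1^Ta_p+\|a_p\|_2\,g_2^Tb_q+\psi(p,q)\big).$$

*Then $\Pr(\Phi\le0)\le2\Pr(\Phi'\le0)$.*

The theorem is usually stated for $a_p=p$ and $b_q=q$. Its proof only compares covariances on finite index sets and applies unchanged.

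*Proof of Theorem 3.* The matrix $Z$ is standard normal. All limits of random variables are in probability, and "whp" means with probability tending to one. We write $x_\pm=\max(\pm x,0)$. For a standard normal variable $\gamma$, define $s$, $\tau$, $\kappa$ and the unit vector $\mathbf e\in\mathbb R^n$ by

$$s=\frac{n\ln L}L,\qquad d\Pr(|\gamma|>\tau)=2s,\qquad\kappa=\tau\sqrt{s/n},\qquad \mathbf e=\mathbf 1/\sqrt n.$$

Then $\tau^2\sim2L$, $\kappa^2\sim2\ln L$ and $\sqrt s/\tau\to\infty$. Let $\hat w$ be the maximiser in (3), and put

$$V=\hat w^TZ\mathbf e,\qquad\Gamma=\tau(V-\tau).$$

We show that $\Gamma\to2$, and that this forces $k_{\rm SFM}/s\to2$.

*Step 1: Gaussian vectors.* Let $h\in\mathbb R^d$ and $g\in\mathbb R^n$ be independent and standard normal, and put $u_j=\tau(|h_j|-\tau)$. The ratio $\Pr(u_j>x)/\Pr(u_j>0)$ tends to $e^{-x}$ for fixed $x$, and it is at most $e^{-x}$ for $x\ge0$. For fixed $b$ we obtain

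$$\frac{\#\{j:u_j>-b\}}s\to2e^b,\qquad R(b):=\Big(\frac1s\sum_j(u_j+b)_+^2\Big)^{1/2}\to2e^{b/2}.\tag{4}$$

Indeed, the means of both normalised sums converge by dominated convergence, and their variances are $O(1/s)$. Since $R$ is non-decreasing, it converges uniformly on compact intervals. It is also convex, so its values at $0$ and $2$ show that whp

$$R(b)\ge2+\tfrac32b\quad\text{for all }b\ge2.\tag{5}$$

By the Cauchy–Schwarz inequality, every $w$ with $\|w\|_1\le1$ satisfies

$$h^Tw\le\tau+\frac{\|w\|_2}\tau\Big(\sum_{j:\,w_j\ne0}(u_j)_+^2\Big)^{1/2}.\tag{6}$$

Next, put $D(\theta)=\|(g+\theta\mathbf 1)_-\|_2$. For fixed $c>0$,

$$\frac{D(c\kappa)}{\sqrt s}\to\begin{cases}\infty&\text{if }c<1,\\0&\text{if }c>1,\end{cases}\qquad\text{and}\qquad\frac{\tau|g^T\mathbf e|}{\sqrt s}\to0.\tag{7}$$

To see the first limit, note that $s=nL^{-1+o(1)}$. The square $D(c\kappa)^2$ is at least the number of entries $g_i\le-c\kappa-1$, which is binomial with mean $nL^{-c^2+o(1)}$. Its own mean is at most $ne^{-c^2\kappa^2/2}=nL^{-c^2+o(1)}$.

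*Step 2: the primal problem.* Fix $\eta>0$ and put $r=(1+\eta)/\sqrt s$. We claim that whp

$$V<\tau\qquad\text{or}\qquad\|\hat w\|_2<r.\tag{8}$$

Let

$$P=\{w:\|w\|_1\le1,\ \|w\|_2\ge r\},\qquad Q=\{\mathbf e+\nu:\nu\ge0,\ \|\nu\|_2\le1\}.$$

If (8) fails, then $\min_{w\in P}\max_{\lambda\in Q}(\tau-w^TZ\lambda)\le0$, because $Z^T\hat w\ge0$. By Lemma 3 it suffices to find, whp, a $\lambda\in Q$ such that

$$\tau-\|\lambda\|_2\,h^Tw-\|w\|_2\,g^T\lambda>0\quad\text{for all }w\in P.\tag{9}$$

Take $\theta=\kappa/(1+\eta)$, $D=D(\theta)$, $\nu=(g+\theta\mathbf 1)_-/(\tau D)$ and $\lambda=\mathbf e+\nu$. Then $\|\nu\|_2=1/\tau$ and

$$-g^T\nu=\theta\|\nu\|_1+\frac D\tau,\qquad\|\lambda\|_2\le\min\Big(2,\ 1+\frac{\|\nu\|_1}{\sqrt n}+\frac1{2\tau^2}\Big).$$

By (4) and (6), whp $h^Tw\le\tau+3\sqrt s\,\|w\|_2/\tau$ on $P$. So the left side of (9) is at least

$$\Big(\theta\|w\|_2-\frac\tau{\sqrt n}\Big)\|\nu\|_1+\frac1\tau\Big(\|w\|_2\big(D-6\sqrt s-\tau|g^T\mathbf e|\big)-\frac12\Big).$$

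The first term is non-negative since $\theta r=\tau/\sqrt n$. By (7), the second is whp positive on all of $P$. This proves (8).

The vector $Z\mathbf e$ is standard normal, so (4) and (6) apply to it as well. Let $u_j'$ be its rescaled entries, defined like the $u_j$. With (8) we obtain, whp,

$$\Gamma\le(1+\eta)\Big(\frac1s\sum_{j:\,\hat w_j\ne0}(u'_j)_+^2\Big)^{1/2}.\tag{10}$$

Since $\eta$ is arbitrary, (4) gives $\Gamma\le2+o(1)$.

*Step 3: the dual problem.* By linear programming duality, $V=\min_{\nu\ge0}\|Z(\mathbf e+\nu)\|_\infty$. For an optimal $\nu$, put

$$\alpha=1/\|\mathbf e+\nu\|_2\in(0,1],\qquad\lambda=\alpha(\mathbf e+\nu),\qquad v=Z\lambda,\qquad a=\tau^2(1-\alpha).$$

Call an entry of a vector $v$ *tight* if its modulus is $\|v\|_\infty$, and define $b(v)=\tau(\tau-\|v\|_\infty)$. By complementary slackness, the above $v$ has at least $k_{\rm SFM}$ tight entries. Moreover, $b(v)=a-\alpha\Gamma$. So if $\Gamma\le t$ for some $t>0$, the triple $(\lambda,v,a)$ lies in the compact set

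$$P_t=\big\{(\lambda,v,a):\ \|\lambda\|_2=1,\ \ 0\le a\le\tau^2,\ \ \lambda\ge(1-a/\tau^2)\mathbf e,\ \ b(v)\ge a-t\big\}.$$

Fix $\varepsilon\in(0,1)$. We claim that, for sufficiently small fixed $\eta\in(0,1/10)$, whp neither of the following compact sets contains a triple with $Z\lambda=v$:

(i) the set $P_{2-\varepsilon}$;

(ii) the set of triples in $P_{2+\eta}$ for which $v$ has at least $2e^{4\varepsilon}s$ tight entries.

Write $\|Z\lambda-v\|_2=\max_{\|w\|_2=1}w^T(Z\lambda-v)$. By Lemma 3 it suffices to show that, whp, $\|h-v\|_2+g^T\lambda>0$ throughout these sets.

Take a triple in one of them, with $t=2-\varepsilon$ or $t=2+\eta$, respectively. Put $b=b(v)$, so that $b\ge-3$. The vector $\mu=\lambda-(1-a/\tau^2)\mathbf e$ is non-negative. From $1-a/\tau^2\le\mathbf e^T\lambda\le1$ we get $\|\mu\|_1\le\sqrt n\,a/\tau^2$ and $\|\mu\|_2\le\sqrt{2a}/\tau$. With $\theta=(1+\eta/2)\kappa$, (7) gives whp, for all triples at once,

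$$-g^T\lambda\le|g^T\mathbf e|+\theta\|\mu\|_1+D(\theta)\|\mu\|_2\le\frac{\sqrt s}\tau\big(a+\eta(1+a)\big).$$

Furthermore, $\tau|h_j-v_j|\ge(u_j+b)_+$ for all $j$, and $\tau|h_j-v_j|\ge|u_j+b|$ for tight $j$. Put $T=\frac1s\sum_{j\text{ tight}}(u_j+b)_-^2$. Since $a\le b+t$, we arrive at

$$\frac\tau{\sqrt s}\big(\|h-v\|_2+g^T\lambda\big)\ge\sqrt{R(b)^2+T}-b-t-\eta(4+b).\tag{11}$$

For $b\ge2$ the right side is positive by (5). For $-3\le b\le2$ we use (4) and the inequality $2e^{b/2}\ge2+b$, which is strict unless $b=0$.

In case (i), the right side of (11) is at least $\varepsilon-6\eta-o(1)$.

In case (ii), whp at most $2e^{3\varepsilon}s$ indices have $u_j>-2\varepsilon$. So at least $2\varepsilon s$ tight indices have $u_j\le-2\varepsilon$, and $T\ge2\varepsilon^3$ whenever $b\le\varepsilon$. The right side of (11) is therefore at least $m_\varepsilon-7\eta-o(1)$, where

$$m_\varepsilon=\inf_{-3\le b\le2}\Big(\sqrt{4e^b+2\varepsilon^3\,1_{\{b\le\varepsilon\}}}-2-b\Big)>0.$$

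Both bounds are positive for small $\eta$, which proves the claim.

*Step 4: conclusion.* By (i), whp $\Gamma>2-\varepsilon$. Together with Step 2 this gives $\Gamma\to2$. By (ii), it follows that whp $k_{\rm SFM}<2e^{4\varepsilon}s$.

For the lower bound, whp at least $2e^{-2\varepsilon}s$ indices have $u'_j>\varepsilon$. If $k_{\rm SFM}\le2e^{-3\varepsilon}s$, at least $2(e^{-2\varepsilon}-e^{-3\varepsilon})s$ of them are missing from the sum in (10), so

$$\Gamma\le(1+\eta)\big(4-2\varepsilon^2(e^{-2\varepsilon}-e^{-3\varepsilon})\big)^{1/2}+o(1).$$

For small $\eta$ this bound stays below $2$, so the event has vanishing probability. As $\varepsilon$ is arbitrary, $k_{\rm SFM}/s\to2$. □

Finally, we compare both methods with the zero-norm solution they are meant to approximate. Let $k_0$ be the least number of features that separate the data.

**Corollary 3.** *Under the assumptions of Theorem 3, with probability tending to one,*

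$$\frac{k_{\rm SFM}}{k_0}\le(2+o(1))\log_2L,\qquad\frac{k_{\rm SVM}}{k_0}\ge\frac{k_{\rm SVM}}{k_{\rm SFM}}\ge\Big(\frac14-o(1)\Big)\frac L{\ln L}.$$

*Proof.* By symmetry we may take $y$ uniformly distributed. For $k=\lfloor\beta n/L\rfloor$ with $0<\beta<\ln2$, Cover's theorem gives

$$\Pr(k_0\le k)\le\binom dk\,C(n,k)\,2^{-n}\le e^{(\beta-\ln2+o(1))n}\to0.$$

So $k_0\ge(\ln2-o(1))\,n/L$. By Corollary 2, $k_{\rm SVM}\ge(1/2-o(1))\,n$. Now apply Theorem 3. □

## 5 Conclusions

The advantage of the SFM observed by Klement and Martinetz has a distribution-free counterpart. Deleting or relabelling a point on the SFM's hyperplane always improves the optimum. As a consequence, the number of selected features exceeds the number of leave-one-out errors by at most one, and Cover's counting function separates the SFM from the L1-SVM on every generic set of points. On Gaussian noise the SFM misses the least number of features by a factor of order at most $\ln\ln(d/n)$. The L1-SVM misses it by a factor of order at least $\ln(d/n)/\ln\ln(d/n)$.

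Like the analysis in [5], our comparison concerns the first iteration of Weston's method, and we make no claim about its later iterations. The results count the selected features and do not say whether they are the relevant ones. Further work could address formulations with bias, and whether the later iterations of the SFM remove the remaining factor in Corollary 3.
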